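\documentclass[11pt]{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{Optimal Rate of the Fourier Spline Estimate of a Circular Density via a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Suppose that $n$ independent points on the circle are drawn from an unknown density with a square integrable second derivative. The main theorem of Basu and Sengupta states that the optimal rate of the mean integrated square error of their Fourier Spline estimate is $n^{-4/5}$. We prove this from one identity of plane geometry, Stewart's theorem. The identity solves the minimization problem that defines the estimate. Dropping one of its terms gives the upper bound, without any formula for the mean square error or any split into bias and variance. Dropping the other gives a matching worst case lower bound for every estimate. Both bounds are explicit and hold for all $n$. The rate is classical, and the contribution is the shorter route to it.
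\end{abstract}

\section{Introduction}
Let $\nu=dx/2\pi$ be the Haar probability measure on $S^1=[0,2\pi)$, and let $\|\cdot\|$ be the norm of $L^2(\nu)$. Suppose that $\theta_1,\ldots,\theta_n$ are i.i.d.\ with density $f$ with respect to $\nu$. An estimate of $f$ is a measurable function $T$ of the sample with values in $L^2(\nu)$, and its mean integrated square error (MISE) is $\E_f\|T-f\|^2$. The true and the empirical Fourier coefficients are
\begin{equation}
u_k=\int e^{ikx}f(x)\,d\nu(x),\qquad \hat u_k=\frac1n\sum_{j=1}^n e^{ik\theta_j},\qquad k\in\mathbb Z .
\end{equation}
Basu and Sengupta (2012) \cite{BS} derive from a penalized least squares problem the estimate with coefficients $\hat u_k/(1+\lambda k^4)$, which they call the Fourier Spline (their Theorem 2). They compute its pointwise mean square error (Theorem 3), and deduce that the optimal rate of its MISE is $n^{-4/5}$, as for kernel smoothing (Theorem 4). This last result is our subject. We first recall the methods by which such rates are usually obtained.

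\subsection{Kernel Estimates}
For a second order kernel with bandwidth $h$, Taylor expansion gives a squared bias of order $h^4$ and a variance of order $1/(nh)$. The best $h$ therefore gives the rate $n^{-4/5}$; see Silverman (1986) \cite{Silverman} for the line and Hall, Watson and Cabrera (1987) \cite{Hall} for spheres. This is the benchmark referred to in \cite{BS}.

\subsection{Orthogonal Series Estimates}
Estimates that damp the empirical coefficients were studied by Watson (1969) \cite{Watson}. The density estimate with weights $1/(1+\lambda k^{2m})$, and its rate, go back to Wahba (1981) \cite{Wahba}. The corresponding spline kernel was used earlier for spectral densities by Cogburn and Davis (1974) \cite{CD}.

The standard analysis first derives an exact formula for the MISE as a sum of bias and variance terms, and then bounds the two sums. This is the shortest earlier proof that we know. It is the plan of \cite{BS}, and it remains in use on the circle, for instance in Tsuruta (2026) \cite{Tsuruta}.

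\subsection{Variational Arguments for Splines}
One can also work with the criterion itself. Eggermont and LaRiccia (2006) \cite[Section 5]{EL} expand the regression spline criterion once around its minimizer and once around the true function, and then bound a linear noise term by reproducing kernel methods. Kazashi and Nobile (2021) \cite{KN} give a variational analysis for densities, treating bias and variance separately. The first expansion in \cite{EL} is the closest precedent for our argument.

\subsection{Lower Bounds}
Optimality of a rate is commonly proved on a hypercube of densities, following Assouad (1983) \cite{Assouad}; see Tsybakov (2009) \cite[Chapter 2]{Tsybakov}. For quadratic loss, the usual reduction to testing can be replaced by minimizing the weighted loss at each sample point. This is the familiar computation of a two point Bayes risk; see Polyanskiy and Wu \cite[Chapter 31]{PW} and Merhav (2024) \cite[Section 4.1]{Merhav}. We borrow both ideas. Over Sobolev classes even the sharp asymptotic constant is known, by Efromovich and Pinsker (1982) \cite{EP}.

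\subsection{Focus on a Single Identity}
The criterion is a sum of one term for each frequency, so multiplying its terms by positive weights does not move the minimizer. We take the weights $1/(1+\lambda k^4)$. The criterion then becomes the squared $L^2$ distance to the estimate plus a non-negative constant. Hence \emph{the squared error is at most the weighted criterion evaluated at the true density}, and that value already has the right size.

Section 2 contains the complete proof, which uses none of the results cited above. Section 3 compares it with the earlier arguments, and Section 4 concludes. The Appendix recovers the exact error formulas of \cite{BS} and the order of the optimal penalty; the proof does not depend on it.

\section{Optimal Rate of the Fourier Spline}

\subsection{Fourier Coefficients and Stewart's Identity}
As in \cite{BS}, the smoothness assumption is that $\|f''\|^2=\sum_k k^4|u_k|^2$ is finite. For $B>0$, let $\mathcal F(B)$ be the set of densities with $\|f''\|^2\le B$. The MISE in \cite{BS} is integrated against $dx$, and is $2\pi$ times ours.

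We have $\hat u_0=u_0=1$. Since $\hat u_k$ is the average of $n$ independent variables with mean $u_k$ and modulus one,
\begin{equation}\label{var}
\E_f|\hat u_k-u_k|^2\le \frac1n .
\end{equation}
The following is Stewart's theorem on the length of a cevian \cite{Stewart}, for the triangle with vertices $0,z,v$.

\begin{proposition}
For $c\in[0,1]$ and $z,v\in\mathbb C$,
\begin{equation}\label{stewart}
c|z-v|^2+(1-c)|v|^2=|cz-v|^2+c(1-c)|z|^2 .
\end{equation}
\end{proposition}
\begin{proof}
Both sides equal $c|z|^2-2c\,\mathrm{Re}(z\bar v)+|v|^2$. \hfill$\blacksquare$
\end{proof}

\subsection{Solving the Minimization Problem}
Given a penalty $\lambda>0$ and a cut-off $N$, the Fourier Spline is $\hat f(x)=\sum_{|k|\le N}v_ke^{-ikx}$, where $(v_k)$ minimizes
\begin{equation}\label{crit}
\sum_{|k|\le N}L_k(v_k),\qquad L_k(v)=|\hat u_k-v|^2+\lambda k^4|v|^2 .
\end{equation}
The minimization in \cite{BS} is carried out with $N=\lfloor n/2\rfloor$, while the results are stated with $N=\infty$. We cover both. For $N=\infty$ the sum diverges, as noted in \cite{BS}, and a minimizer means a sequence that minimizes every finite partial sum.\footnote{Our normalization of $\lambda$ is the one used in the computations and in the estimate of \cite{BS}. The criterion displayed in their Theorem 2 sums the penalty over $k\ge1$ only. For real functions this merely replaces $\lambda$ by $\lambda/2$.}

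\begin{theorem}\label{thm:solution}
The unique minimizer of (\ref{crit}) is $v_k=C_k\hat u_k$, where $C_k=1/(1+\lambda k^4)$. Thus
\[
\hat f(x)=\frac1n\sum_{j=1}^nK(x-\theta_j),\qquad K(x)=\sum_{|k|\le N}C_ke^{-ikx}=1+2\sum_{k=1}^N\frac{\cos kx}{1+\lambda k^4}.
\]
\end{theorem}
\begin{proof}
Take $c=C_k$ and $z=\hat u_k$ in (\ref{stewart}). Since $1-C_k=\lambda k^4C_k$, it reads
\begin{equation}\label{key}
C_kL_k(v)=|C_k\hat u_k-v|^2+C_k(1-C_k)|\hat u_k|^2 ,
\end{equation}
which is least exactly at $v=C_k\hat u_k$. Inserting the definition of $\hat u_k$ gives the kernel form, the series being absolutely convergent. \hfill$\blacksquare$
\end{proof}

\subsection{Rate of the Mean Integrated Square Error}

\begin{theorem}\label{thm:main}
Let $n\ge1$ and $B>0$, and let $N=\infty$ or $N=\lfloor n/2\rfloor$.
\begin{itemize}
\item[(a)] If $\|f''\|<\infty$ and $\lambda(N+1)^4\ge1$ (no restriction when $N=\infty$), then
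\[
\E_f\|\hat f-f\|^2\le\lambda\|f''\|^2+\frac{3}{n\lambda^{1/4}} .
\]
In particular, $\lambda=n^{-4/5}$ gives a MISE of at most $(B+3)\,n^{-4/5}$ on $\mathcal F(B)$.
\item[(b)] Every estimate $T$ satisfies
\[
\sup_{f\in\mathcal F(B)}\E_f\|T-f\|^2\ge\frac{\min(B,1)}{1536}\;n^{-4/5}.
\]
\end{itemize}
Hence the optimal rate of the MISE of the Fourier Spline is $n^{-4/5}$, the rate of kernel smoothing. No choice of $\lambda$, and no other estimate, has a better rate on $\mathcal F(B)$.
\end{theorem}

\begin{proof}
(a) Put $v=u_k$ in (\ref{key}) and drop the last term. The squared error in the $k$-th coefficient of $\hat f$ is then at most
\[
C_kL_k(u_k)\le C_k|\hat u_k-u_k|^2+\lambda k^4|u_k|^2 .
\]
For $|k|>N$ the squared error is $|u_k|^2\le\lambda k^4|u_k|^2$, so the right side bounds it as well. By Parseval's identity, for every sample,
\begin{equation}\label{path}
\|\hat f-f\|^2\le\lambda\|f''\|^2+\sum_{k\ne0}C_k|\hat u_k-u_k|^2 .
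\end{equation}
By (\ref{var}), the expectation of the last sum is at most
\[
\frac2n\int_0^\infty\frac{dt}{1+\lambda t^4}\le\frac{2}{n\lambda^{1/4}}\int_0^\infty\min(1,s^{-4})\,ds<\frac{3}{n\lambda^{1/4}} .
\]
The choice $\lambda=n^{-4/5}$ is allowed because $N+1\ge(n+1)/2\ge n^{1/2}$.

\medskip\noindent
(b) Let $b=\min(B,1)$, $m=\lceil n^{1/5}\rceil$ and $\delta=\frac14\sqrt b\,m^{-5/2}$. For $S\subseteq\{1,\ldots,m\}$ put
\[
f_S(x)=1+2\delta\sum_{k\in S}\cos kx .
\]
Then $f_S\ge\frac12$ and $\|f_S''\|^2\le2\delta^2m^5\le B$, so $f_S\in\mathcal F(B)$. For $1\le k\le m$, its $k$-th coefficient is $\delta$ if $k\in S$ and $0$ otherwise.

Fix such a $k$ and a set $S$ not containing it. Let $p$ and $q$ be the joint densities of the sample under $f_{S\cup\{k\}}$ and $f_S$. By independence,
\[
\int\frac{p^2}{q}\,d\nu^n=\Big(1+4\delta^2\int\frac{\cos^2kx}{f_S(x)}\,d\nu\Big)^n\le(1+4\delta^2)^n\le e^{1/4}<2 .
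\]
Let $T_k$ be the $k$-th coefficient of $T$. In (\ref{stewart}) take $c=p/(p+q)$, $z=\delta$ and $v=T_k$, and this time drop the first term on the right. Multiply by $p+q$, integrate, and apply Jensen's inequality to $t\mapsto1/(1+t)$:
\[
\E_p|T_k-\delta|^2+\E_q|T_k|^2\ge\delta^2\int\frac{p}{1+p/q}\,d\nu^n\ge\frac{\delta^2}{1+\int p^2/q\,d\nu^n}\ge\frac{\delta^2}{3}.
\]
The pairs $\{S,S\cup\{k\}\}$ partition the $2^m$ subsets. So the mean square error of $T_k$, averaged over all the $f_S$, is at least $\delta^2/6$. Summing over $k=1,\ldots,m$ and using Parseval's identity, the average MISE of $T$ is at least $m\delta^2/6=b/(96m^4)$. Finally, $m\le2n^{1/5}$. \hfill$\blacksquare$
\end{proof}

\subsubsection{Remark :}
Part (a) applies to each individual density allowed in \cite{BS}, and is the conclusion of the argument given there. Part (b) justifies the word \emph{optimal}, which in \cite{BS} rests on equating the orders of two upper bounds. The supremum in (b) cannot be removed: for the uniform density, (a) with $\lambda=1$ gives a MISE of at most $3/n$.

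\section{Discussions}

\subsection{Regarding the Simplification}
The proof in \cite{BS} differentiates the criterion, expands the pointwise error as a double series, computes the covariances of all pairs of empirical coefficients, integrates, and rewrites the two resulting sums as weighted averages. The standard proof of Section 1.2 avoids the double series by using Parseval's identity first. It still needs three separate computations: finding the minimizer, deriving the exact bias and variance formula, and bounding the bias factor $\lambda k^4/(1+\lambda k^4)^2$.

Here the single line (\ref{key}) replaces all three. The line that defines the estimate is already its error bound. What remains is Parseval's identity, the variance of a sample mean and one comparison of a sum with an integral, all of which the standard proof also uses.

The weights $C_k$ are what shorten the variational argument. Without them the criterion at the true density is too large to be useful: for $N=\lfloor n/2\rfloor$ its expectation is of order one. Its minimum must then be kept and cancelled by a second expansion, as in \cite{EL}. With the weights the minimum can be discarded, and no linear noise term appears.

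Part (b) is Assouad's argument with the two point Bayes risk, and we claim no new method there. Its only economy is that (\ref{stewart}) supplies the two point inequality, so no testing lemma or comparison between divergences is needed.

The standard upper bound is itself short, so the saving over it is a few steps. Nor is any single ingredient new. The inequality used in (a) is the convexity of $|\cdot|^2$, and bounds by a noise term plus an approximation term, valid for all data, are routine in regularization theory \cite{EHN}. What we have not seen elsewhere is the use of the weighted criterion to obtain the estimate and its rate in one step. There is a cost in the constants: the exact formula gives, for example, $\lambda\|f''\|^2/4$ in place of $\lambda\|f''\|^2$.

\subsection{Regarding the Assumptions}
The proof of (a) uses the distribution of the data only through (\ref{var}). It therefore applies to biased or dependent coefficient estimates satisfying that bound, with $\hat u_0=1$.

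Moreover, for $N=\infty$ the inequality (\ref{path}) holds for all $\lambda$ simultaneously, and $C_k$ decreases in $\lambda$. So any data dependent penalty with values in $[a_1n^{-4/5},a_2n^{-4/5}]$, where $0<a_1\le a_2$, gives a MISE of at most $(a_2B+3a_1^{-1/4})\,n^{-4/5}$ on $\mathcal F(B)$. We make no claim about the unrestricted grid search or the detection of local features in \cite{BS}, which are not part of the theorem.

\section{Conclusion}
The form of the Fourier Spline, the upper bound $n^{-4/5}$ on its MISE and the matching lower bound all follow from Stewart's identity. They come, respectively, from minimizing its right side, dropping its second term and dropping its first term. The argument covers both the truncated and the full estimate, at every sample size, and assumes only that $f''$ is square integrable.

\section*{Appendix}
In this appendix we set $C_k=0$ for $|k|>N$.

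\subsection*{Exact Mean Square Errors}
If $\|f''\|<\infty$, then $\sum_k|u_k|<\infty$ by the Cauchy--Schwarz inequality, and we take the continuous version $f(x)=\sum_ku_ke^{-ikx}$. By Theorem \ref{thm:solution}, $\hat f(x)$ is the average of $n$ independent copies of $W=\sum_kC_ke^{ik(\theta_1-x)}$. Hence
\[
\begin{split}
\E_f|\hat f(x)-f(x)|^2&=|\E_fW-f(x)|^2+\frac1n\big(\E_f|W|^2-|\E_fW|^2\big)\\
&=\sum_{k,l}\Big\{(1-C_k)(1-C_l)u_k\bar u_l+\frac{C_kC_l}{n}(u_{k-l}-u_k\bar u_l)\Big\}e^{-i(k-l)x},
\end{split}
\]
where all series converge absolutely. This is Theorem 3 of \cite{BS}. Integration gives the classical formula
\begin{equation}\label{exact}
\E_f\|\hat f-f\|^2=\sum_k(1-C_k)^2|u_k|^2+\frac1n\sum_kC_k^2(1-|u_k|^2).
\end{equation}

\subsection*{Order of the Optimal Penalty}
Suppose that deterministic penalties $\lambda_n$ give a MISE of $O(n^{-4/5})$ uniformly on $\mathcal F(B)$. We check that $\lambda_n$ has the exact order $n^{-4/5}$ chosen in \cite{BS}. Put $r=\lambda_n^{-1/4}$.

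For $1\le k\le\min(N,r)$ we have $C_k\ge\frac12$. So for the uniform density (\ref{exact}) is at least $\min(N,\lfloor r\rfloor)/(2n)$. As $N\ge\lfloor n/2\rfloor$, this forces $r=O(n^{1/5})$.

For $k=\lceil r\rceil$ we have $C_k\le\frac12$. With $b=\min(B,1)$, the density $1+\sqrt b\,k^{-2}\cos kx$ lies in $\mathcal F(B)$, and for it (\ref{exact}) is at least $b/(8k^4)$. This forces $n^{1/5}=O(\lceil r\rceil)$. Thus $r$ has the exact order $n^{1/5}$, as required.

\begin{thebibliography}{99}
\bibitem{Assouad}
Assouad, P. (1983). Deux remarques sur l'estimation. \textit{C. R. Acad. Sci. Paris S\'er. I} \textbf{296}, pp. 1021--1024.
\bibitem{BS}
Basu, K. and Sengupta, D. (2012). Spline smoothing for estimation of circular probability distributions via spectral isomorphism and its spatial adaptation. arXiv:1209.1740.
\bibitem{CD}
Cogburn, R. and Davis, H. T. (1974). Periodic splines and spectral estimation. \textit{Ann. Statist.} \textbf{2}(6), pp. 1108--1126.
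\bibitem{EP}
Efromovich, S. Yu. and Pinsker, M. S. (1982). Estimation of square-integrable probability density of a random variable. \textit{Problems Inform. Transmission} \textbf{18}, pp. 175--189.
\bibitem{EL}
Eggermont, P. P. B. and LaRiccia, V. N. (2006). Uniform error bounds for smoothing splines. arXiv:math/0612776.
\bibitem{EHN}
Engl, H. W., Hanke, M. and Neubauer, A. (1996). \textit{Regularization of Inverse Problems}. Kluwer, Dordrecht.
\bibitem{Hall}
Hall, P., Watson, G. S. and Cabrera, J. (1987). Kernel density estimation with spherical data. \textit{Biometrika} \textbf{74}, pp. 751--762.
\bibitem{KN}
Kazashi, Y. and Nobile, F. (2021). Density estimation in RKHS with application to Korobov spaces in high dimensions. arXiv:2108.12699.
\bibitem{Merhav}
Merhav, N. (2024). Two new families of local asymptotically minimax lower bounds in parameter estimation. arXiv:2409.12491.
\bibitem{PW}
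Polyanskiy, Y. and Wu, Y. (2025). \textit{Information Theory: From Coding to Learning}. Cambridge University Press.
\bibitem{Silverman}
Silverman, B. W. (1986). \textit{Density Estimation for Statistics and Data Analysis}. Chapman and Hall, London.
\bibitem{Stewart}
Stewart, M. (1746). \textit{Some General Theorems of Considerable Use in the Higher Parts of Mathematics}. Edinburgh.
\bibitem{Tsuruta}
Tsuruta, Y. (2026). Wrapped flat-top kernel density estimation with circular data. arXiv:2603.01402.
\bibitem{Tsybakov}
Tsybakov, A. B. (2009). \textit{Introduction to Nonparametric Estimation}. Springer, New York.
\bibitem{Wahba}
Wahba, G. (1981). Data-based optimal smoothing of orthogonal series density estimates. \textit{Ann. Statist.} \textbf{9}(1), pp. 146--156.
\bibitem{Watson}
Watson, G. S. (1969). Density estimation by orthogonal series. \textit{Ann. Math. Statist.} \textbf{40}, pp. 1496--1498.
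\end{thebibliography}
\end{document}
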